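\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Identifiability, hypotheses testing and posterior consistency for semi-Markov processes observed at separated times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite state semi-Markov process whose state is recorded only at times more than $\Delta$ apart, so that any number of jumps may be missed. We determine when such observations identify the semi-Markov kernel among all kernels. Under a rank condition, which holds for the usual families of sojourn laws, the only obstruction is an explicit condition of mean-periodicity. For instance, whatever $\Delta>0$ is, an irreducible kernel with gamma sojourn laws is identified if and only if at least two of its shape parameters are not integers. Markov and phase-type processes are never identified. For identified kernels and irregular observation times, we construct exponentially powerful tests and prove posterior consistency. We also show that separation rates can be no better than logarithmic, even for gamma sojourn laws.
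\end{abstract}

\section{Introduction}

Semi-Markov processes (SMPs) describe systems whose next transition depends on the time already spent in the current state. They are a standard tool in reliability and in the study of chronic diseases; see \cite{LO} for the general theory. Barbu, Gayraud, Limnios and Votsi \cite{BGLV}, building on \cite{Birge} and \cite{GV07}, obtained robust tests and posterior concentration rates for the semi-Markov kernel. They also singled out the choice between a Markov and a semi-Markov model as a central question for applications. Their results require that every jump and every jump time be recorded.

In much of the applied work one has only \emph{panel data}: the state is recorded at visits, and two visits are never closer than some $\Delta>0$. If states can be revisited, arbitrarily many jumps may occur between two visits. Before any test or posterior distribution can be studied, one must then know whether the data determine the kernel at all.

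For Markov processes the likelihood methods go back to Kalbfleisch and Lawless \cite{KLaw}. Equally spaced visits may fail to determine the generator \cite{SS}, but within the Markov model this difficulty disappears when the gaps vary over an interval. For SMPs, Kang and Lagakos \cite{KLag} assume that at least one state has constant intensities, and Titman and Sharples \cite{TS} use phase-type sojourn laws. Simulation methods for parametric models are given in \cite{AB} and \cite{BT}. The recent account of Jackson \cite{Jac} stresses that poor identifiability is common in practice, and the nonparametric estimator it reports is restricted to transition graphs without cycles. For discretely observed renewal processes, the nonparametric results of \cite{Duv} and \cite{CD} use a vanishing sampling step or exclude short interarrival times. We know of no earlier nonparametric identifiability criterion for continuous-time SMPs with cycles and a fixed minimal gap.

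This paper gives such a criterion. Call a law on $\R^+$ mean-periodic if its convolution with some nonzero compactly supported signed measure has compact support. Exponential and phase-type laws are mean-periodic. Lognormal laws, Weibull laws of shape other than one and gamma laws of non-integer shape are not. When sojourn laws depend only on the current state, our main theorem says that, under a rank condition, \emph{the whole kernel is identified as soon as two states have sojourn laws that are not mean-periodic}. This holds however large $\Delta$ is, and against every competing kernel, with no assumption of smoothness. In particular the law of the sojourns shorter than $\Delta$ is determined. Conversely, under a tail condition, identifiability fails if there is at most one such state. Phase-type processes, for which the likelihood is easiest to compute, are therefore never identified nonparametrically, and every Markov jump process is imitated exactly by a non-Markov SMP.

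The first step of the proof adapts the rank argument used for functions of finite Markov chains in \cite{BK} and \cite{Gil}. The new ingredient is a family of idempotent matrices over the convolution ring, which allows the argument to cross the unobserved lags in $[0,\Delta]$. Mean-periodicity is a classical notion of Delsarte and Schwartz; see \cite{Kah}. For two states, one of them exponential, the data involve only a $p$-function in the sense of Kingman \cite{King}, and our converse amounts to modifying this function on $[0,\Delta]$.

Section 2 introduces the framework and our objectives. Section 3 contains the identifiability results and some particular cases. Section 4 deals with tests and posterior distributions. All proofs are given in Section 5.

\section{The semi-Markov framework and objectives}

\subsection{Semi-Markov processes}

Let $E$ be a finite set with at least two elements. A \emph{kernel} is a matrix $Q=(Q_{xy})_{x,y\in E}$ of nonnegative measures on $(0,\infty)$ with $Q_{xx}=0$, each row having total mass $1$ or $0$. A state whose row is zero is absorbing. We put $p_{xy}=Q_{xy}(\R^+)$ and $P=(p_{xy})$, and we write $q_{xy}$ for the Lebesgue density of $Q_{xy}$ when it exists. The kernel has \emph{product form} if $Q_{xy}=p_{xy}f_x$ for sojourn laws $f_x$.

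An SMP with kernel $Q$ is given by $Z_t=J_n$ for $S_n\le t<S_{n+1}$, where $S_0=0$ and, for $n\geq1$,
\[
\Pp(J_{n+1}=y,\ S_{n+1}-S_n\in dt\mid J_0,S_0,\dots,J_n,S_n)=Q_{J_ny}(dt).
\]
The law of $(J_0,J_1,S_1)$ is arbitrary, subject to $S_1>0$ and $p_{J_0J_1}>0$ on $\{S_1<\infty\}$. If $J_0=x$ and the display also holds for $n=0$, the process \emph{starts afresh} in $x$, and we write $\E_x$ for the expectation. The following assumptions are used only where stated.

\begin{itemize}
\item[\textbf{A1}] $P$ is irreducible and the mean sojourn times are finite.
\item[\textbf{A2}] There are at least two non-absorbing states. They communicate with each other and lead to every absorbing state. With positive probability, the first jump is to a non-absorbing state.
\end{itemize}

Under \textbf{A1} there is a stationary version of the process. Its expected number of jumps from $x$ to $y$ per unit time is $\rho_xp_{xy}/\bar m$, where $\rho P=\rho$ and $\bar m$ is the mean sojourn time under the probability vector $\rho$. For a fresh or stationary start, \textbf{A1} implies \textbf{A2}.

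Let $\mathcal R$ be the convolution ring of signed measures on $[0,\infty)$ that are finite on bounded sets. Locally integrable functions are identified with measures. \emph{Products in $\mathcal R$ are written by juxtaposition.} The unit is the Dirac mass $\delta$, and $I$ is the identity matrix. By Titchmarsh's convolution theorem \cite{Tit}, $\mathcal R$ has no zero divisors. Elements with nonzero mass at $0$ are invertible. We denote by $\mathcal C$ the subring of compactly supported measures, and by a hat the Laplace transform.

The Markov renewal measure is $U=\sum_{n\ge0}Q^n=(I-Q)^{-1}$. For $x\neq w$, let $g_{xw}$ be the possibly defective law of the hitting time of $w$ after a fresh start in $x$, and put $g_{ww}=\delta$. Then $U_{xw}=g_{xw}U_{ww}$.

For $v:E\to\R$, let $V$ be the diagonal matrix with entries $v(x)$, and define
\[
\Theta_v=UV(I-Q).
\]
When $v$ is the indicator of a state $z$ we write $\Theta_z$, so that $\Theta_z=U_{\cdot z}(I-Q)_{z\cdot}$. Clearly
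\begin{equation}\label{hom}
\Theta_{v_1}\Theta_{v_2}=\Theta_{v_1v_2},\qquad \sum_z\Theta_z=I,\qquad \Theta_v(\{0\})=V.
\end{equation}
We also define a row vector of measures by
\[
A_v(du)_y=\sum_{n\ge1}\E\big[v(J_n)-v(J_{n-1});\ J_n=y,\ S_n\in du\big].
\]

A \emph{pattern} is a product $\beta=v_1(Z_{t_1})\cdots v_k(Z_{t_k})$ with $k\ge0$ and $0\le t_1<\dots<t_k$. We write $\beta\pm u$ for the same pattern at times $t_i\pm u$, and $F_\beta$ for the column vector $(\E_x\beta)_{x\in E}$. The empty pattern gives $F_\beta=\one$.

\begin{Lemma}\label{basic}
If $0\le r<t$ and all times of $\beta$ exceed $t$, then
\begin{align}
\E\big[(v(Z_t)-v(Z_r))\beta\big]&=\int_{(r,t]}A_v(du)F_{\beta-u},\label{incr}\\
F_{v(Z_t)\beta}&=\int_{[0,t]}\Theta_v(du)F_{\beta-u}.\label{rec}
\end{align}
\end{Lemma}

\subsection{Objectives}

Fix $\Delta>0$. A pattern is \emph{separated} if $t_1>\Delta$ and $t_{i+1}-t_i>\Delta$ for all $i$. Two SMPs $Z$ and $Z'$ on $E$ are \emph{$\Delta$-equivalent} if they give the same expectation to every separated pattern. Thus no schedule of separated visits, chosen independently of the process, can distinguish them. Quantities attached to $Z'$ carry a prime.

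We say that the kernel of $Z$ is \emph{identified} if every SMP that is $\Delta$-equivalent to $Z$ has the same kernel. Nothing is assumed about the kernel or the initial law of the competing process. Our first objective is to decide when the kernel is identified. The second is to derive the consequences for tests and posterior distributions.

\section{Identifiability of semi-Markov kernels}

\subsection{Main results}

We call $\varphi\in\mathcal R$ \emph{mean-periodic} if $b\varphi\in\mathcal C$ for some nonzero $b\in\mathcal C$.

\begin{Lemma}\label{mp}
\begin{itemize}
\item[(a)] The mean-periodic measures form a ring, which contains $\mathcal C$ and the measures with rational Laplace transform. If $\varphi_1\ne0$ and $\varphi_1\varphi_2$ are mean-periodic, so is $\varphi_2$.
\item[(b)] A probability law is not mean-periodic in each of the following cases: its Laplace transform has no meromorphic extension to $\mathbb C$; it has no exponential moment; it has unbounded support and all exponential moments.
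\end{itemize}
\end{Lemma}

The first case in (b) covers gamma laws of non-integer shape. The second covers lognormal laws and Weibull laws of shape less than one. The third covers Weibull laws of shape greater than one.

An ordered pair $(w,y)$ of distinct states is called \emph{critical} if
\begin{center}
all the measures $g_{xw}$, $x\in E$, and $Q_{yz}$, $z\in E$, are mean-periodic.
\end{center}
We also need a rank condition on the true process.

\begin{itemize}
\item \textbf{H1}: (i) The vectors $F_\beta$, for separated $\beta$, span $\R^E$. (ii) The row vectors $A_{v_0}(B_0)\Theta_{v_1}(B_1)\cdots\Theta_{v_k}(B_k)$ span $\R^E$. Here $k\geq0$, the $v_j$ are arbitrary, and the $B_j$ are intervals $(r,t]$ with $\Delta<r<t<\infty$.
\end{itemize}

Call a kernel \emph{analytic} if it has densities which extend holomorphically to a sector around $(0,\infty)$ and satisfy there $|q_{xy}(\zeta)|\le C_R|\zeta|^{a-1}$ for $|\zeta|\le R$, for some $a>0$ and every $R$. Kernels built from gamma, Weibull, lognormal and phase-type densities are analytic.

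\begin{Proposition}\label{rank}
Hypothesis \textbf{H1} holds in each of the following cases.
\begin{itemize}
\item[(a)] \textbf{A1} holds, $Z$ is stationary, and no nonconstant $v$ satisfies $\mathrm{Cov}(v(Z_0),v_1(Z_t))=0$ for all $v_1$ and all $t>\Delta$.
\item[(b)] \textbf{A2} holds and $Q$ is analytic. Here $\Delta$ is arbitrary.
\end{itemize}
\end{Proposition}

Our main result is the following.

\begin{Theorem}\label{main}
If $Z$ satisfies \textbf{H1} and its kernel has no critical pair, then its kernel is identified.
\end{Theorem}

For the converse we perturb one row $w$ of the kernel. The next hypothesis keeps the perturbed densities nonnegative.

\begin{itemize}
\item \textbf{H2}: The state $w$ is not absorbing and its row has densities. There is a bounded function $\omega$ on $[0,\infty)$, bounded below by a positive constant on each bounded set, whose convolution square is at most $C\omega$, and such that for every $\eta>0$:
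\begin{itemize}
\item[(i)] $\inf_{t\ge\eta}q_{wz}(t)/\omega(t)>0$ whenever $p_{wz}>0$;
\item[(ii)] some nonzero $b\in\mathcal C$ supported in $[0,\eta]$ satisfies $|bq_{wz}|\le C_\eta\omega$ for all $z$.
\end{itemize}
\end{itemize}

We check in Section \ref{sec:cor} that \textbf{H2} holds for rows with phase-type entries, and for rows of product form with a gamma sojourn law.

\begin{Theorem}\label{conv}
Let $Z$ start afresh, or be stationary under \textbf{A1}. Assume \textbf{H2} at a state $w$, and assume either that
\begin{itemize}
\item[(a)] all entries of $Q$ outside row $w$ are mean-periodic, or that
\item[(b)] $(w,y)$ is critical for some $y$, and $p_{wz}>0$ for all $z\ne w$.
\end{itemize}
Then, for all sufficiently large $\Delta$, $Z$ is $\Delta$-equivalent to an SMP with the same type of start and a kernel $Q'\neq Q$. This kernel has $P'=P$, and differs from $Q$ only in row $w$ and away from $t=0$. If the entries outside row $w$ have rational Laplace transforms, the conclusion holds for every $\Delta>0$.
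\end{Theorem}

\begin{cor}\label{iff}
Assume \textbf{A1}, a fresh or stationary start, \textbf{H1} for every $\Delta$, and \textbf{H2} at every state. Assume also that $Q$ has product form, or that $p_{xy}>0$ for all $x\ne y$. Then the kernel is identified for every $\Delta$ if and only if it has no critical pair.
\end{cor}

We add two comments.

\begin{itemize}
\item Theorem \ref{main} does not follow from analytic continuation, because the competing kernel is arbitrary. Indeed, phase-type kernels are analytic, and Theorem \ref{conv} shows that they are not identified. They may of course be identifiable inside a given parametric family.
\item Hypothesis \textbf{H1} cannot be dropped. Let the process cycle through $a\to b\to\{1,2\}\to\{3,4\}\to a$, with lognormal sojourns in $a$ and $b$ and a common sojourn law on $(0,\Delta/2]$ in the other four states. From $b$ it enters $1$ or $2$ with equal probabilities, and $p_{13}=p_{24}=\theta\in(0,1)$. There is no critical pair. However, at most one visit falls in each passage through $\{1,2,3,4\}$, so the data do not depend on $\theta$.
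\end{itemize}

\subsection{Particular cases}

\begin{cor}[Sojourn laws depending only on the current state]\label{prod}
Assume \textbf{A2} and $Q_{xy}=p_{xy}f_x$.
\begin{itemize}
\item[(a)] Under \textbf{H1}, the kernel is identified if $f_x$ fails to be mean-periodic for at least two non-absorbing states $x$.
\item[(b)] Let each $f_x$ be gamma, Weibull, lognormal or phase-type. If at least two of them are not phase-type, the kernel is identified for every $\Delta$.
\item[(c)] Let each $f_x$ be gamma, let the start be fresh or stationary, and fix any $\Delta>0$. The kernel is identified if and only if at least two shape parameters are not integers.
\end{itemize}
\end{cor}

\begin{cor}[Illness--death model with recovery]\label{ill}
Let $E=\{1,2,\dagger\}$ with $\dagger$ absorbing, and assume \textbf{H1}. If neither $Q_{12}$ nor $Q_{21}$ is mean-periodic, then all four measures $Q_{12},Q_{21},Q_{1\dagger},Q_{2\dagger}$ are identified.
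\end{cor}

\subsection{Specification to the Markov case}

We now turn to the choice between a Markov and a semi-Markov model.

\begin{cor}\label{markov}
Let $Z$ be a Markov jump process satisfying \textbf{A2}, with a fresh or stationary start, and let $\Delta>0$.
\begin{itemize}
\item[(a)] $Z$ is $\Delta$-equivalent to a non-Markov SMP with the same embedded chain.
\item[(b)] Every SMP that is $\Delta$-equivalent to $Z$ has a kernel with mean-periodic entries.
\end{itemize}
\end{cor}

By (a), no test based on separated visits is consistent against all semi-Markov alternatives, whatever the number of subjects and the length of follow-up. By (b), a single entry of a type listed in Lemma \ref{mp}(b) makes the law of the data different from that of every such Markov process.

\section{Hypotheses testing and posterior consistency}

In this section all kernels have densities and satisfy \textbf{A1}. The process starts afresh in a fixed state, and we observe $\mathcal H_n=(T_i,Z_{T_i})_{1\le i\le n}$, where $T_0=0$. We assume throughout:

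\begin{itemize}
\item[\textbf{A3}] The gaps $T_i-T_{i-1}$ are positive, i.i.d.\ and independent of $Z$. They have finite mean, and their support contains a nondegenerate interval.
\end{itemize}

This interval may be arbitrarily short. Choose $\Delta^*$ so that every $t>\Delta^*$ is a finite sum of its interior points. Let $\Pp_q^{(n)}$ be the law of $\mathcal H_n$, and let the index $0$ refer to the true kernel $q_0$. As in \cite{BGLV}, we use the distance
\[
d^2(q,q')=\frac12\sum_{x,y}\int_0^\infty\Big(\sqrt{q_{xy}(t)}-\sqrt{q'_{xy}(t)}\Big)^2dt .
\]

\begin{Proposition}\label{test}
Let $\mathcal K$ be a $d$-compact set of kernels, none of whose stationary processes is $\Delta^*$-equivalent to that of $q_0$. There are tests $\psi_n(\mathcal H_n)$ and a constant $\kappa>0$ such that $\E_0^{(n)}\psi_n\to0$ and, for large $n$,
\[
\sup_{q\in\mathcal K}\E_q^{(n)}(1-\psi_n)\le e^{-\kappa n}.
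\]
\end{Proposition}

No exponential moments are needed, so heavy-tailed sojourns are allowed. Now let $\Pi$ be a prior on a $d$-compact set $\mathcal Q$ of kernels, and let $\Pi^{\mathcal H_n}$ be the posterior.

\begin{itemize}
\item \textbf{H3}: For every $\eta>0$, $\Pi$ gives positive mass to
\[
\mathcal U_\eta=\Big\{q:\ \sum_{x,y}\int q_{0,xy}(t)\log\frac{q_{0,xy}(t)}{q_{xy}(t)}\,dt<\eta\Big\}.
\]
\end{itemize}

\begin{Theorem}\label{post}
Assume that $q_0$ has no critical pair, that its stationary process satisfies \textbf{H1} with $\Delta=\Delta^*$, and that \textbf{H3} holds. Then, for every $\epsilon>0$,
\[
\E_0^{(n)}\,\Pi^{\mathcal H_n}\big(q:d(q,q_0)\ge\epsilon\big)\longrightarrow0 .
\]
\end{Theorem}

The polynomial rates that are usual for complete trajectories have no counterpart here. Let $\|\cdot\|_{C^m}$ be the largest supremum norm of the derivatives of order at most $m$.

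\begin{Theorem}\label{lower}
Assume that the gaps exceed some $\Delta>0$ almost surely. Let $m\geq1$ be an integer, and let $q_0$ have product form with gamma sojourn laws of shapes at least $m+2$. There are $c>0$ and kernels $q_n$ such that, for large $n$,
\[
\|q_n-q_0\|_{C^m}\le1,\qquad d(q_n,q_0)\ge c(\log n)^{-2m},
\]
while $\|\Pp^{(n)}_{q_n}-\Pp_0^{(n)}\|_{TV}\to0$.
\end{Theorem}

Hence no estimator or posterior can converge at a rate $o((\log n)^{-2m})$ uniformly over this neighbourhood of $q_0$. We do not prove a matching upper bound. Our negative results include equally spaced visits. The positive ones use variable gaps and unbounded follow-up, and they leave the equally spaced case open.

\section{Proofs}

\subsection{Proof of Lemma \ref{basic}}

Write $v(Z_t)-v(Z_r)=\sum_{n\geq1}(v(J_n)-v(J_{n-1}))\one_{\{r<S_n\le t\}}$. On $\{S_n\le t\}$, the conditional expectation of $\beta$ given the first $n$ jumps is $F_{\beta-S_n}(J_n)$. This gives \eqref{incr}.

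After a fresh start in $x$, $A_v$ is row $x$ of $U(QV-VQ)$. Since $I+UQ=U$,
\begin{equation}\label{comm}
\Theta_v=V\delta+U(QV-VQ).
\end{equation}
Taking $r=0$ in \eqref{incr} now gives \eqref{rec}. \hfill$\Box$

\subsection{Proof of Lemma \ref{mp}}

(a) If $b_i\varphi_i\in\mathcal C$ with $0\ne b_i\in\mathcal C$, then $b_1b_2\neq0$ sends both $\varphi_1+\varphi_2$ and $\varphi_1\varphi_2$ into $\mathcal C$. If instead $b_1\varphi_1\in\mathcal C$ and $b\varphi_1\varphi_2\in\mathcal C$, then the nonzero element $bb_1\varphi_1$ of $\mathcal C$ sends $\varphi_2$ into $\mathcal C$.

If $\hat\varphi=\chi_1/\chi$ with polynomials $\chi_1,\chi$, take $b=\chi(d/dt)\phi$ with $0\neq\phi\in C_c^\infty(0,\infty)$. Then $b\varphi=\chi_1(d/dt)\phi$. In this case $b$ and $b\varphi$ can be supported in an arbitrarily short interval $[0,\eta]$.

(b) If $bf=c$ with $b,c\in\mathcal C$ and $b\neq0$, then $\hat f=\hat c/\hat b$ is a quotient of entire functions of exponential type. It is therefore meromorphic on $\mathbb C$. Being bounded on $(0,\infty)$, it is holomorphic at $0$. The abscissa of convergence of the transform of a positive measure is a singular point \cite[Chapter II]{Wid}, so $f$ has an exponential moment.

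If $f$ has all exponential moments, $\hat f$ is entire. An entire quotient of functions of exponential type is of exponential type \cite[Lecture 2]{Lev}. Thus $\int e^{st}f(dt)\le Ce^{\tau s}$ for all $s>0$, and $f$ is supported in $[0,\tau]$. \hfill$\Box$

\subsection{Proof of Proposition \ref{rank}}

(a) By stationarity, $A_v(du)=a_v\,du$ with $a_v=\rho V(I-P)/\bar m$. As $P$ is irreducible, the $a_v$ are exactly the row vectors with sum zero, and $a_v=0$ if and only if $v$ is constant.

Put $C(t)=\mathrm{Cov}(v(Z_0),v_1(Z_t))$. By \eqref{incr}, $C$ is absolutely continuous on $(0,\infty)$ with derivative $-a_vF_{v_1(Z_t)}$. If this derivative is constant on $(\Delta,\infty)$, then $C$ is affine there. It is also bounded, and its Ces\`aro limit is zero by ergodicity, so it vanishes there. The assumption therefore implies that
\begin{equation}\label{nonconst}
\text{for nonconstant }v,\text{ some function }t\mapsto a_vF_{v_1(Z_t)}\text{ is nonconstant on }(\Delta,\infty).
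\end{equation}
A row vector annihilating all separated $F_\beta$ annihilates $\one$. It is thus some $a_v$, and it is zero by \eqref{nonconst}. This proves (i). If (ii) failed, the span would consist of the vectors with sum zero. Then $a_v\Theta_{v_1}(B)\one=0$ for all admissible $B$, which contradicts \eqref{nonconst} and \eqref{rec}.

\medskip
(b) Taking convolutions along rays, the density of $Q^n$ is holomorphic in the sector. For $|\zeta|\le R$ it is bounded by $C^n|\zeta|^{na-1}/\Gamma(na)$. Hence $\Theta_v-V\delta$ has a density that is real analytic on $(0,\infty)$. The function $t\mapsto F_{v(Z_t)}$ is then real analytic, and it tends to $v$ as $t\downarrow0$. A row vector annihilating it on $(\Delta,\infty)$ annihilates $v$. This proves (i).

Let $\mathcal N$ be the space of columns annihilated by all the rows in (ii), and let $E_0$ be the set of non-absorbing states. By \textbf{A2}, there is an admissible interval $B$ in which the expected number $N_{xy}$ of jumps from $x$ to $y$ is positive exactly when $p_{xy}>0$. For $c\in\mathcal N$, the equations $A_v(B)c=0$ read
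\[
c_z\sum_xN_{xz}=\sum_yN_{zy}c_y,\qquad z\in E.
\]
They give $c_z=0$ for absorbing $z$. On $E_0$ they are the balance equations of an irreducible Markov process with rate $N_{xz}$ from $z$ to $x$. So if $\mathcal N\neq\{0\}$, it is spanned by one vector $c$, positive on $E_0$ and zero elsewhere.

By definition $\mathcal N$ is invariant under $\Theta_v(B)$ for admissible $B$. By analyticity it is invariant under the density of $\Theta_v-V\delta$ at every $t>0$, and hence under its Laplace transform. By \eqref{comm}, for large $s$ there is a scalar $\lambda$ with
\[
(\hat Q(s)V-V\hat Q(s))c=\lambda\,(I-\hat Q(s))c .
\]
For large $s$, the vector $(I-\hat Q(s))c$ is positive on $E_0$. But if $v$ is the indicator of $z\in E_0$, the left side is negative at $z$ and positive at a predecessor of $z$ in $E_0$. This is impossible, so $\mathcal N=\{0\}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

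We first give a lemma that removes the shift in \eqref{incr} and \eqref{rec}. In it, $G_\beta$ denotes either $F_\beta$ or the column obtained by stacking $F_\beta$ and $F'_\beta$.

\begin{Lemma}\label{loc}
Let $A$ be a row vector over $\mathcal R$, and let $c\geq 0$. Suppose that $\int_{(r,t]}A(du)G_{\beta-u}=0$ whenever $c<r<t$ and $\beta-t$ is separated. Then $A((r,t])G_\beta=0$ whenever $c<r<t$ and $\beta$ is separated.
\end{Lemma}

\begin{proof}
Partition $(r,t]$ into intervals $(r_{j-1},r_j]$, and apply the assumption on the $j$th interval to $\beta+r_j$. This gives $\sum_j\int_{(r_{j-1},r_j]}A(du)G_{\beta+(r_j-u)}=0$. Paths are right-continuous, so $G_{\beta+\eta}\to G_\beta$ as $\eta\downarrow0$. Let the mesh tend to zero.
\end{proof}

Let $Z'$ be any SMP that is $\Delta$-equivalent to $Z$.

\medskip
\noindent\textbf{Step 1: the lags beyond $\Delta$.} Consider the linear space of pairs of real row vectors
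\[
\mathcal P=\{(a,a'):\ aF_\beta=a'F'_\beta\text{ for all separated }\beta\}.
\]
Let $B=(r,t]$ with $\Delta<r<t$. If $\beta-t$ is separated, so are $v(Z_r)\beta$ and $v(Z_t)\beta$. By \eqref{incr} and Lemma \ref{loc},
\[
(A_v(B),A'_v(B))\in\mathcal P.
\]
In the same way, \eqref{rec} and Lemma \ref{loc} give
\begin{equation}\label{inv}
(a,a')\in\mathcal P\quad\Longrightarrow\quad(a\Theta_v(B),\,a'\Theta'_v(B))\in\mathcal P .
\end{equation}
By \textbf{H1}(ii), every $a\in\R^E$ is thus the first component of an element of $\mathcal P$. Applying this to the coordinate vectors, we obtain a real matrix $M$ such that
\begin{equation}\label{M}
F_\beta=MF'_\beta\quad\text{for all separated }\beta.
\end{equation}
By \textbf{H1}(i), $M$ is surjective, hence invertible. The empty pattern gives $M\one=\one$. The $F'_\beta$ now span $\R^E$ as well, so $\mathcal P=\{(a,aM):a\in\R^E\}$. Then \eqref{inv} says that $\Theta_v(B)M=M\Theta'_v(B)$. Put
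\[
\widetilde\Theta_v=M\Theta'_vM^{-1},\qquad H_v=\widetilde\Theta_v-\Theta_v .
\]
We have shown that $H_v$ is supported in $[0,\Delta]$.

\medskip
\noindent\textbf{Step 2: the effect of the short lags on later visits.} We claim that $H_v\Theta_{v_1}$ is supported in $[0,2\Delta]$ for all $v,v_1$.

Let $t>2\Delta$, let $\beta-t$ be separated, and put $\beta_1=v_1(Z_t)\beta$. Choose $\tau$ with $\Delta<\tau<t-\Delta$. The patterns $v(Z_\tau)\beta_1$ and $\beta_1-u$, for $0\le u\le\tau$, are all separated. Apply \eqref{rec} to both processes, and use \eqref{M} on both sides. This gives
\[
\int_{[0,\tau]}\Theta_v(du)F_{\beta_1-u}=\int_{[0,\tau]}\widetilde\Theta_v(du)F_{\beta_1-u},
\]
that is, $\int H_v(du)F_{\beta_1-u}=0$. Expanding $F_{\beta_1-u}$ by \eqref{rec}, we obtain
\[
\int_{[0,t]}(H_v\Theta_{v_1})(du)\,F_{\beta-u}=0 .
\]
Subtract the same identity with $r\in(2\Delta,t)$ in place of $t$, and apply Lemma \ref{loc} to each row. Then $(H_v\Theta_{v_1})((r,t])$ annihilates every separated $F_\beta$. The claim follows from \textbf{H1}(i).

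\medskip
\noindent\textbf{Step 3: use of the multiplicative structure.} Both $\Theta$ and $\widetilde\Theta$ satisfy the first relation in \eqref{hom}. Therefore
\[
H_{v_1v_2}=H_{v_1}\Theta_{v_2}+\Theta_{v_1}H_{v_2}+H_{v_1}H_{v_2}.
\]
By Steps 1 and 2, $\Theta_{v_1}H_{v_2}$ has compact support. So does
\[
\Theta_{v_1}H_v\Theta_{v_2}=\Theta_{v_1}H_{vv_2}-\Theta_{v_1v}H_{v_2}-(\Theta_{v_1}H_v)H_{v_2}.
\]
For states $w,y$, put $\lambda=((I-Q)H_vU)_{wy}\in\mathcal R$ and $b=\lambda U_{ww}$. Then
\[
(\Theta_wH_v\Theta_y)_{xz}=b\,g_{xw}\,(I-Q)_{yz}\in\mathcal C\qquad\text{for all }x,z .
\]
Taking $(x,z)=(w,y)$ gives $b\in\mathcal C$. Taking $z=y$ gives $bg_{xw}\in\mathcal C$, and taking $x=w$ gives $bQ_{yz}\in\mathcal C$. If $w\neq y$ and $\lambda\ne0$, then $b\neq0$ and $(w,y)$ is critical, which is excluded. Hence $(I-Q)H_vU$ is diagonal for every $v$.

It follows that the $|E|$ matrices $(I-Q)\widetilde\Theta_zU$, $z\in E$, are diagonal. They are also nonzero, idempotent, and sum to $I$. Since $\mathcal R$ has no zero divisors, their diagonal entries are $0$ or $\delta$, and each of them has exactly one nonzero entry. Thus $\widetilde\Theta_z=\Theta_{\sigma(z)}$ for a permutation $\sigma$ of $E$.

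Suppose that $y=\sigma(z)\ne z$. By Step 2, $H_z\Theta_z=-\Theta_z$ and $H_z\Theta_y=\Theta_y$ have compact support. Column $z$ of $\Theta_z$ has entries $g_{xz}U_{zz}$, and row $y$ of $\Theta_y$ has entries $U_{yy}(I-Q)_{yx}$. So $(z,y)$ is critical, which is excluded. Hence $\sigma$ is the identity, and $H_v=0$ for all $v$.

\medskip
\noindent\textbf{Step 4: conclusion.} Comparing the masses at $0$ in $M\Theta'_vM^{-1}=\Theta_v$ gives $MV=VM$ for every diagonal $V$. So $M$ is diagonal, and $M\one=\one$ gives $M=I$. Thus $\Theta'_z=\Theta_z$ for all $z$. Entry $(z,z)$ gives $U'_{zz}=U_{zz}$, and entry $(z,y)$ then gives $U_{zz}Q'_{zy}=U_{zz}Q_{zy}$. Therefore $Q'=Q$. \hfill$\Box$

\subsection{Proof of Theorem \ref{conv}}\label{sec:conv}

\subsubsection*{Construction of the perturbed kernel}

Let $g$ be the column $(g_{xw})_{x\in E}$, and put $D=\delta-\sum_zQ_{wz}g_{zw}=U_{ww}^{-1}$. The column $(I-Q)g$ has entry $D$ at $w$ and is zero elsewhere. We choose a nonzero row vector $\gamma$ over $\mathcal R$, with $\gamma_w=0$, as follows.

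In case (a), let $Q^\circ$ be $Q$ without row and column $w$, and put $(\gamma_y)_{y\ne w}=(p_{wy})_{y\neq w}(I-Q^\circ)^{-1}$. We have $(g_{xw})_{x\ne w}=(I-Q^\circ)^{-1}(Q_{xw})_{x\neq w}$. By Cramer's rule and Lemma \ref{mp}, the entries of $\gamma$ and $g$ are mean-periodic. In case (b), let $\gamma_y=\delta$ and let the other entries be zero.

For a compactly supported integrable function $h$, put
\[
k=h\gamma(I-Q),\qquad K_y=g\,h\gamma_y(I-Q)_{y\cdot},\qquad K=\sum_yK_y=gk .
\]
In case (a), this gives
\begin{equation}\label{ka}
k_z=p_{wz}h\quad(z\ne w),\qquad k_w=-h\bar g,\qquad\text{where }\bar g=\sum_zp_{wz}g_{zw}.
\end{equation}
Let $Q'$ agree with $Q$ outside row $w$. For $z\ne w$, put $Q'_{wz}=(\delta-Dk_w)^{-1}(Q_{wz}+Dk_z)$, so that
\begin{equation}\label{pert}
Q'_{wz}-Q_{wz}=(\delta-Dk_w)^{-1}D\,(k_z+k_wQ_{wz}).
\end{equation}
In both cases, $Q'_{wz}=0$ whenever $p_{wz}=0$.

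\begin{Lemma}\label{equiv}
Suppose that $Q'$ is a kernel, and that every entry of every $K_y$ is supported in $[0,\Delta]$ and has total mass zero. Then $F'_\beta=F_\beta$ for all separated $\beta$. If $h\ne0$, then $Q'\neq Q$.
\end{Lemma}

\begin{proof}
Since $\gamma_w=0$, we have $kg=0$ and $K^2=0$. By construction, $I-Q'=\Lambda^{-1}(I-Q)(I-K)$, where $\Lambda$ is diagonal with entry $\delta-Dk_w$ at $w$ and $\delta$ elsewhere. Hence $U'=(I+K)U\Lambda$ and $\Theta'_v=(I+K)\Theta_v(I-K)$. Moreover $\Theta_vK_y=v(w)K_y$ and $K_y\Theta_v=v(y)K_y$. Therefore
\begin{equation}\label{diff}
\Theta'_v-\Theta_v=\sum_y(v(y)-v(w))K_y .
\end{equation}
If $h\neq0$, then $K_y\neq0$ for some $y\neq w$, and so $Q'\ne Q$.

Next, $\int K_y(du)F_{\beta-u}=0$ for every pattern $\beta$ whose times exceed $\Delta$. For the empty pattern, this is the assumption on total masses. For $\beta=v(Z_t)\beta_1$ with first time $t$, it follows by induction, because \eqref{rec} gives
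\[
\int K_y(du)F_{\beta-u}=\int_{[0,t]}(K_y\Theta_v)(du)F_{\beta_1-u}=v(y)\int K_y(du)F_{\beta_1-u}.
\]

Finally, we use induction on the length of a separated pattern $\beta=v(Z_t)\beta_1$ with first time $t$. For $u\le t$ the pattern $\beta_1-u$ is separated, so $F'_{\beta_1-u}=F_{\beta_1-u}$. By \eqref{rec} and \eqref{diff},
\[
F'_\beta-F_\beta=\sum_y(v(y)-v(w))\int K_y(du)F_{\beta_1-u}=0 .\qedhere
\]
\end{proof}

\subsubsection*{Choice of $h$}

Every entry of $K_y$ has the form $h\varphi$, with $\varphi$ mean-periodic and independent of $h$. The measures $Dk_w$ and $D(k_z+k_wQ_{wz})$ are finite sums of terms of the same form, each multiplied by at most two entries of row $w$ of $Q$.

Choose $0\ne b_0\in\mathcal C$ and $L$ so that $b_0\varphi$ is supported in $[0,L]$ for all these finitely many $\varphi$. If the entries outside row $w$ have rational transforms, use the construction of case (a). Then all the $\varphi$ have rational transforms, and $L$ can be taken arbitrarily small.

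Let $\Delta>L$ and $\eta=(\Delta-L)/4$. Take $b$ from \textbf{H2}(ii), and a smooth function $\phi\ne0$ supported in $[\eta,2\eta]$ with $\int\phi=0$. Put $h=\varepsilon\phi b_0b^2$. The $K_y$ then have the support and mass required in Lemma \ref{equiv}.

It remains to check that $Q'$ is a kernel. By \textbf{H2}(i), $\omega$ is integrable. The functions with $\|f\|_\omega=\operatorname{ess\,sup}|f|/\omega<\infty$ form a Banach space, on which $\|f_1f_2\|_\omega\le C\|f_1\|_\omega\|f_2\|_\omega$. This space contains the $bq_{wz}$ and all bounded functions of compact support.

Hence $Dk_w$ and $D(k_z+k_wQ_{wz})$ have norm $O(\varepsilon)$. Because of the factor $\phi$, they vanish on $[0,\eta)$ and have integral zero. For small $\varepsilon$, expanding the inverse as a geometric series shows that \eqref{pert} has these three properties too. By \textbf{H2}(i), for small $\varepsilon$,
\[
\tfrac12q_{wz}\le q'_{wz}\le\tfrac32q_{wz},\qquad \int q'_{wz}=p_{wz}.
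\]
So $Q'$ is a kernel with $P'=P$, and Lemma \ref{equiv} gives the result for a fresh start.

If $Q$ satisfies \textbf{A1}, so does $Q'$. The stationary expectation of $\beta$ is the Ces\`aro limit of $F_{\beta+t}(x)$ as $t\to\infty$, so the stationary versions are also $\Delta$-equivalent. \hfill$\Box$

\subsection{Proofs of Corollaries \ref{iff}--\ref{markov}}\label{sec:cor}

We first verify \textbf{H2} in the two announced cases, with $\omega(t)=e^{-\lambda t}(1+t)^{-2}$. The convolution square of this function is at most $C\omega$.

For a phase-type density $f$ and large $\lambda$, the function $e^{\lambda t}f(t)$ is positive and nondecreasing on $(0,\infty)$. This gives (i), and (ii) follows from the proof of Lemma \ref{mp}(a).

For the gamma density $f$ of shape $\alpha$ and rate $\lambda$, (i) is clear. For (ii), take $b=(\lambda+d/dt)^j\phi$ with an integer $j\ge\alpha+1$ and $0\neq\phi\in C_c^\infty(0,\eta)$. Then $bf$ is bounded. For $t>2\eta$ it is a constant multiple of $\int\phi(u)e^{-\lambda(t-u)}(t-u)^{\alpha-1-j}du$, which is $O(\omega(t))$.

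Next, suppose that \textbf{A2} holds, that $Q$ has product form, and that $(w,y)$ is critical. For a non-absorbing $x\ne w$,
\[
g_{xw}=f_x\sum_zp_{xz}g_{zw},
\]
and the sum is nonzero and mean-periodic. By Lemma \ref{mp}(a), $f_x$ is mean-periodic. So a critical pair puts us in case (a) of Theorem \ref{conv}.

This observation and Theorems \ref{main} and \ref{conv} give Corollary \ref{iff} and Corollary \ref{prod}(a). Corollary \ref{prod}(b) follows from Proposition \ref{rank}(b) and Lemma \ref{mp}(b). For the necessity in (c), suppose that at most one shape is not an integer. Apply Theorem \ref{conv} at that state, or at any non-absorbing state if there is none. The other rows have rational transforms.

In Corollary \ref{ill}, $g_{21}=Q_{21}$ and $g_{12}=Q_{12}$, so a critical pair must have $w=\dagger$. Then $y\in\{1,2\}$, and row $y$ has an entry that is not mean-periodic. There is thus no critical pair, and Theorem \ref{main} applies.

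For Corollary \ref{markov}(a), apply Theorem \ref{conv} at any non-absorbing state $w$. The new row agrees with the old one near $0$ but not everywhere, so it is not the row of a Markov kernel. For (b), \textbf{H1} holds by Proposition \ref{rank}(b), and Step 1 of the proof of Theorem \ref{main} uses no other hypothesis. It shows that $\Theta'_z=M^{-1}(\Theta_z+H_z)M$ has mean-periodic entries. Among them are $U'_{zz}\ne0$ and $-U'_{zz}Q'_{zy}$. By Lemma \ref{mp}(a), $Q'_{zy}$ is mean-periodic. \hfill$\Box$

\subsection{Proof of Proposition \ref{test}}

\subsubsection*{A law of large numbers}

Under \textbf{A1}, an SMP with densities is regenerative, with an absolutely continuous cycle length of finite mean. The law of $(Z_{t+u})_{u\ge0}$ therefore converges in total variation to the stationary law \cite[Chapter VI]{Asm}.

Let $\Phi_i$ be a fixed bounded function of the states and gaps in a window of consecutive visits starting at the $i$th. For the stationary process, conditioning on the visit times and using this convergence gives $\mathrm{Cov}(\Phi_1,\Phi_i)\to0$. So the averages of the $\Phi_i$, over all windows or over consecutive disjoint ones, converge in probability to the stationary mean.

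By the same total variation convergence, this remains true for a process that starts afresh at a time $r$. For fixed $R$ it holds uniformly in $r\in[0,R]$ and in the starting state.

\subsubsection*{Construction of the test}

Fix $q_1\in\mathcal K$. Stationary finite-dimensional laws are continuous in the times. By the choice of $\Delta^*$, every $\Delta^*$-separated configuration lies in the support of a subsequence of the visit times. Hence some window function $\Phi$ has different stationary means $\theta_0$ and $\theta_1$ under $q_0$ and $q_1$.

Choose $\ell$ so that, for the stationary process of $q_0$, the probability that $\ell$ consecutive visits show the same state is at most $1/10$. This is possible by the law of large numbers. Then choose $R$ with $\Pp(T_\ell\ge R)\le1/10$.

Divide the visits into blocks of size $N\geq\ell$. Let $Y_j=1$ if either of the following occurs in block $j$, and let $Y_j=0$ otherwise:
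\begin{itemize}
\item the first $\ell$ visits show the same state;
\item the average of $\Phi$ over the windows in the block differs from $\theta_0$ by more than $|\theta_1-\theta_0|/2$.
\end{itemize}
Take $N$ so large that the second event has probability at most $1/10$ for the stationary process of $q_0$. We also require it to have probability at least $9/10$ for the first block under $q_1$, after a fresh start in any state at any time $r\le R$.

The latter probability is at least $4/5$ for all $q$ in a $d$-neighbourhood of $q_1$. Indeed, under $q_1$ a fixed number of sojourns covers the block with probability close to one, and each of these sojourns can be coupled to one under $q$ with error at most $\sqrt2\,d(q,q_1)$.

We reject $q_0$ if more than half of the first $\lfloor n/N\rfloor$ variables $Y_j$ equal one.

\subsubsection*{Error probabilities}

Under $q_0$, the average of the $Y_j$ converges in probability to a limit at most $1/5$. So the type I error tends to zero.

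Let $q$ be in the above neighbourhood. Let $\mathcal F_j$ be generated by $T_1,\dots,T_{jN}$ and by the path up to and including its first jump after $T_{jN}$. Then $Y_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the process remains in its current state for a known time $r$ after $T_{(j-1)N}$, and then starts afresh in a known state.

If $r>R$, the first event has conditional probability at least $9/10$. If $r\le R$, the second has conditional probability at least $4/5$. So $\E_q(Y_j\mid\mathcal F_{j-1})\ge4/5$. By the Azuma--Hoeffding inequality, the type II error is at most $\exp(-2(3/10)^2\lfloor n/N\rfloor)$.

Finally, cover $\mathcal K$ by finitely many such neighbourhoods and take the maximum of the corresponding tests. \hfill$\Box$

\subsection{Proof of Theorem \ref{post}}

Given the tests, the argument is that of Schwartz \cite{Sch}; see also \cite[Chapter 6]{GV17}. By Theorem \ref{main}, Proposition \ref{test} applies to $\mathcal K=\{q\in\mathcal Q:d(q,q_0)\ge\epsilon\}$.

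The data are a function of the visit times and of the sojourns begun by time $T_n$. Under $q_0$, the expected number of these sojourns is at most $Cn$. By the chain rule and the data processing inequality, the Kullback--Leibler divergence satisfies $K(\Pp_0^{(n)},\Pp_q^{(n)})\le C\eta n$ for $q\in\mathcal U_\eta$.

Let $\mathcal L_n$ be the likelihood, and put
\[
W_n=\frac1{\Pi(\mathcal U_\eta)}\int_{\mathcal U_\eta}\frac{\mathcal L_n(q)}{\mathcal L_n(q_0)}\,d\Pi(q).
\]
Jensen's inequality and $\E_0^{(n)}W_n\le1$ give $\E_0^{(n)}\log^+(1/W_n)\le C\eta n+1$. By Markov's inequality,
\[
\Pp_0^{(n)}(W_n<e^{-\kappa n/2})\le\frac{2(C\eta n+1)}{\kappa n}.
\]
Outside this event, the denominator of the posterior, normalized by $\mathcal L_n(q_0)$, is at least $\Pi(\mathcal U_\eta)e^{-\kappa n/2}$. By Fubini's theorem,
\[
\E_0^{(n)}\Pi^{\mathcal H_n}(\mathcal K)\le\E_0^{(n)}\psi_n+\frac{2(C\eta n+1)}{\kappa n}+\frac{e^{-\kappa n/2}}{\Pi(\mathcal U_\eta)} .
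\]
Let $n\to\infty$, and then let $\eta\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

\noindent\textbf{Step 1: phase-type approximation.} A gamma law of rate $\lambda$ and shape $\alpha$ is the convolution of an Erlang law of order $\lfloor\alpha\rfloor\ge m+2$ and a gamma law of shape $a=\alpha-\lfloor\alpha\rfloor$. If $a=0$, no approximation is needed. Otherwise the second factor has density $\int\theta e^{-\theta t}\mu(d\theta)$, where $\mu$ is the law of $\lambda/X$ and $X$ has the Beta$(a,1-a)$ law.

Move the mass of $\mu$ beyond $2^J\lambda$, which is $O(2^{-aJ})$, to the point $2^J\lambda$. On each interval $[\theta_j,2\theta_j)$, with $\theta_j=2^j\lambda$ and $0\le j<J$, replace $\mu$ by a positive measure on its closure with at most $J+1$ atoms and the same moments of orders $0,\dots,J$. This is possible by Carath\'eodory's theorem.

The $L^1$-valued function $\theta\mapsto\theta e^{-\theta\,\cdot}$ is holomorphic, with norm at most $5$, on the disc of centre $3\theta_j/2$ and radius $\theta_j$. By Taylor expansion, the replacements cost $O(2^{-J})$ in $L^1$ altogether.

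Take $J$ to be a large multiple of $\log n$. We obtain sojourn densities $\tilde f_x$ whose Laplace transforms are rational of degree $O(\log^2n)$, and which satisfy $\|\tilde f_x-f_x\|_1\le n^{-2}$. Thanks to the Erlang factor, also $\|\tilde f_x-f_x\|_{C^m}\to0$. Put $\tilde q_{xy}=p_{xy}\tilde f_x$. Coupling the sojourns one by one gives
\[
\|\Pp_{\tilde q}^{(n)}-\Pp_0^{(n)}\|_{TV}=O(1/n).
\]

Fix a state $w$, and let $\lambda$ be its rate. All mixing rates are at least $\lambda$, so the second factor of $\tilde f_w$ gives mass at least $1-e^{-\lambda\Delta/4}$ to $[0,\Delta/4]$. Hence, uniformly in $n$,
\begin{equation}\label{minor}
\tilde f_w(t)\ge ce^{-\lambda t},\qquad t\ge\Delta/2 .
\end{equation}

\noindent\textbf{Step 2: an invisible perturbation.} Apply the construction of Section \ref{sec:conv}, case (a), to $\tilde q$. Here $D=\delta-\tilde f_w\bar g$. By \eqref{ka} and \eqref{pert}, the construction replaces $\tilde f_w$ by $f'_w$, where
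\begin{equation}\label{fw}
f'_w-\tilde f_w=hD^2(\delta+h\bar gD)^{-1}.
\end{equation}
The Laplace transforms of $D^2$, of $\bar gD$ and of the entries of the $g\gamma_y(I-\tilde Q)_{y\cdot}$ have a common real denominator $\chi$ of degree $O(\log^2n)$.

Let $h$ be supported in $[\Delta/2,\Delta]$, and require $\hat h$ to vanish at the zeros of $s\chi(s)$, with multiplicities. These are at most $N$ real linear conditions, where we may take $N\asymp\log^2n$. Each of the measures just listed is a multiple of $\delta$ plus an exponential polynomial with exponents among the zeros of $\chi$. Consequently $hD^2$, $h\bar gD$ and the $K_y$ are supported in $[\Delta/2,\Delta]$ and have mass zero.

Place in this interval $2N$ disjoint rescaled copies of a fixed smooth bump, each of width $\Delta/(4N)$ and height $\varepsilon N^{-m}$. The coefficient vectors in $[-1,1]^{2N}$ that satisfy the linear conditions form a nonempty polytope. Any extreme point of it has at least $N$ coordinates equal to $\pm1$. The corresponding $h$ satisfies
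\[
\|h\|_{C^m}\le C\varepsilon,\qquad\|h\|_1\ge c\varepsilon N^{-m}.
\]

The total variation norms of $D$ and $\bar g$ are at most $2$ and $1$. For a small fixed $\varepsilon$, the function $h\bar gD$ therefore has norm at most $1/2$ in $L^1(e^{\lambda t}dt)$. By \eqref{fw},
\[
\|f'_w-\tilde f_w\|_{C^m}\le C\varepsilon,\qquad|f'_w(t)-\tilde f_w(t)|\le C\varepsilon e^{-\lambda t}\one_{\{t\ge\Delta/2\}} .
\]
The difference has integral zero, so $f'_w$ is a probability density by \eqref{minor}. Let $q_n$ be the resulting kernel. For small $\varepsilon$ and large $n$ we have $\|q_n-q_0\|_{C^m}\le1$. Lemma \ref{equiv} gives $\Pp^{(n)}_{q_n}=\Pp^{(n)}_{\tilde q}$.

Finally, \eqref{fw} yields $h=(f'_w-\tilde f_w)(\delta+h\bar gD)\tilde U_{ww}^2$. Each sojourn in $w$ stochastically dominates an exponential time of rate $\lambda$, so $\tilde U_{ww}([0,\Delta])\le1+\lambda\Delta$. As $h$ is supported in $[0,\Delta]$,
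\[
\|f'_w-\tilde f_w\|_1\ge c\|h\|_1\ge c'(\log n)^{-2m}.
\]
Since $d(q_n,q_0)\ge\|f'_w-f_w\|_1/(2\sqrt2)$ and $\|\tilde f_w-f_w\|_1\le n^{-2}$, the theorem follows. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AB} H. Aralis and R. Brookmeyer. A stochastic estimation procedure for intermittently-observed semi-Markov multistate models with back transitions. \emph{Stat. Methods Med. Res.} 28 (2019).
\bibitem{Asm} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BGLV} V.S. Barbu, G. Gayraud, N. Limnios and I. Votsi. Hypotheses testing and posterior concentration rates for semi-Markov processes. arXiv:1906.05566 (2019).
\bibitem{BT} R. Barone and A. Tancredi. Bayesian inference for discretely observed continuous time multi-state models. \emph{Stat. Med.} 41 (2022).
\bibitem{Birge} L. Birg\'e. Robust testing for independent non identically distributed variables and Markov chains. In \emph{Specifying Statistical Models}, Lecture Notes in Statistics 16. Springer, 1983.
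\bibitem{BK} D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28 (1957).
\bibitem{CD} F. Comte and C. Duval. Statistical inference for renewal processes. \emph{Scand. J. Statist.} 45 (2018).
\bibitem{Duv} C. Duval. Nonparametric estimation of a renewal reward process from discrete data. arXiv:1207.1611 (2012).
\bibitem{GV07} S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35 (2007).
\bibitem{GV17} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem{Gil} E.J. Gilbert. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 30 (1959).
\bibitem{Jac} C. Jackson. Stable and practical semi-Markov modelling of intermittently-observed data. arXiv:2508.20949 (2025).
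\bibitem{Kah} J.-P. Kahane. \emph{Lectures on Mean Periodic Functions}. Tata Institute, 1959.
\bibitem{KLaw} J.D. Kalbfleisch and J.F. Lawless. The analysis of panel data under a Markov assumption. \emph{J. Amer. Statist. Assoc.} 80 (1985).
\bibitem{KLag} M. Kang and S.W. Lagakos. Statistical methods for panel data from a semi-Markov process, with application to HPV. \emph{Biostatistics} 8 (2007).
\bibitem{King} J.F.C. Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.
\bibitem{Lev} B.Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
\bibitem{LO} N. Limnios and G. Opri\c{s}an. \emph{Semi-Markov Processes and Reliability}. Birkh\"auser, 2001.
\bibitem{Sch} L. Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4 (1965).
\bibitem{SS} B. Singer and S. Spilerman. The representation of social processes by Markov models. \emph{Amer. J. Sociol.} 82 (1976).
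\bibitem{Tit} E.C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc.} (2) 25 (1926).
\bibitem{TS} A.C. Titman and L.D. Sharples. Semi-Markov models with phase-type sojourn distributions. \emph{Biometrics} 66 (2010).
\bibitem{Wid} D.V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}

\end{document}
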